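\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\round}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\para}[1]{\subsubsection*{\textbf{#1}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title[Rounded payoffs in potential games]
{Rounded Payoffs in Potential Games: A Non-Elementary Precision Lower Bound for Bandit Exponential Weights}
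\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regularized learning is known to retain its local convergence to strict Nash equilibria when payoffs are quantized finely enough. We show that, for bandit exponential weights with polynomial schedules and round-to-nearest feedback, this guarantee has no global counterpart in potential games. For every large odd $N$, we construct an exact potential game with $N$ players, two actions each, and payoffs in a fixed bounded subset of $\frac13\Z$. Without rounding, play converges to a Nash equilibrium almost surely. Now round the payoffs to $b\ge2$ binary places, where $b$ is any number up to a tower of twos of height $(N-31)/2$. Then, from the uniform initialization and with a small step-size prefactor of order $1/\log N$, the Nash gap has limit inferior at least $9/10$ with probability as close to one as desired. We also give a single $15$-player potential game in which this failure occurs at every binary precision, from an open set of initial states that depends on the precision. Both results allow Gaussian observation noise of any fixed variance. By contrast, unbiased stochastic rounding preserves convergence in all two-action potential games at every precision.
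\end{abstract}

\maketitle

\section{Introduction}

Devices that learn online rarely see their payoffs exactly. A sensor reports a few digits, a feedback channel carries a few bits, and the designer must decide in advance how many are enough. In applications such as routing and power control, the designer often also arranges for the agents to play a \emph{potential game} \cite{MS96}, because simple learning rules are then expected to reach equilibrium without a warm start. This paper asks how much precision that expectation requires.

We work in the model of Lotidis, Mertikopoulos and Bambos \cite{LMB22}, in which a finite game is repeated as follows:
\begin{enumerate}
\item Each player draws an action from a mixed strategy.
\item Each player is told their own payoff, perturbed by noise and rounded to a multiple of $\ell$.
\item Each player passes this number to a ``follow the regularized leader'' (FTRL) update.
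\end{enumerate}
The main theorem of \cite{LMB22} says that a strict Nash equilibrium remains locally stable and attracting once $\ell<d^*/3$, where $d^*$ is the smallest loss from a unilateral deviation. If payoffs are bounded multiples of $1/3$, a constant number of bits is therefore enough near any strict equilibrium. We consider two ways in which one might hope to go further:
\begin{enumerate}
\item Does every potential game have a threshold below which quantization preserves \emph{global} convergence?
\item Failing that, how many bits ensure that play started from the uniform profile ends up at an \emph{approximate} equilibrium?
\end{enumerate}

\para{Related work}
Without quantization, the local behavior of FTRL near strict equilibria was established in \cite{GVM21}. Global convergence of exponential weights in generic potential games goes back to \cite{KPT09} and, for bandit feedback, to \cite{HCM17}. Rounding turns a potential game into a \emph{near-potential} game. For such games, Candogan, Ozdaglar and Parrilo \cite{COP13} show that best-response dynamics and fictitious play reach approximate equilibria, with an error that vanishes with the size of the perturbation. One might expect the same of exponential weights.

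The closest negative results are due to Anagnostides, Panageas, Patris and Sandholm, and concern exact feedback. In \cite{APPS26a}, they prove exponential lower bounds on the convergence \emph{time} of FTRL in potential games, and doubly exponential ones for fictitious play. In \cite{APPS26b}, they construct a smooth, non-analytic objective on which Euclidean FTRL keeps a constant stationarity gap forever, and they show that this cannot happen for those dynamics in a finite potential game. Two devices used below appear in these papers. One is to let a phase of play bury the scores of the actions needed in the next \cite{APPS26a}. The other is to add actions that take turns being profitable but lose on average \cite{APPS26b}.

Abbadi, Laraki and Mertikopoulos \cite{ALM26} show that ordinal preferences do not determine the stability of sets under FTRL, although the minimal attractors of weakly acyclic games without ties are strict equilibria. For a different, static notion of precision, \cite{ABF25} shows that doubly exponentially small trembles may be needed in potential games. We know of no earlier lower bound on the payoff precision needed for global convergence.

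\para{Our contributions}
We study the exponential weights variant of the algorithm of \cite{LMB22}, with that paper's polynomial schedules, rounding to the nearest grid point, and Gaussian noise of any fixed variance, possibly zero.

The answer to the first question is no. We give a potential game with $15$ players and consider $\ell=1/M$ for integers $M\ge4$. If $M$ is a multiple of $3$, play converges to equilibrium almost surely. For every other $M$, there is an open set of initial states from which, with high probability, the Nash gap has limit inferior at least $9/10$. Global convergence is thus lost and regained infinitely often as $\ell\to0$, and the damage does not shrink with $\ell$.

The answer to the second question is not bounded by any elementary function of the number of players. In a two-action game with $N=2K+27$ players and bounded payoffs in $\frac13\Z$, the same failure occurs from the uniform initialization, for every number of binary places from $2$ up to a tower of twos of height $K-2$. This requires $K$ to be large and the step-size prefactor to be at most a small multiple of $1/\log N$. In the same game, four binary places suffice for the local guarantee of \cite{LMB22}, and rounding preserves every player's ranking of all pure profiles. These results concern the limit of play, and in the second example the failure that we exhibit sets in only after a non-elementary number of stages.

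\section{Background and motivation}

\subsection{Two-action potential games}
Each player $i\in\{1,\dots,N\}$ chooses $s_i\in\{0,1\}$ and receives $u_i(s)$. We call $i$ \emph{active} if $s_i=1$. A mixed profile is a point $x\in[0,1]^N$, where $x_i$ is the probability that $i$ is active. For a function $f$ on $\{0,1\}^N$, we write $f(x)$ for its expectation under $x$, and $\partial_if=f(1;\cdot)-f(0;\cdot)$ for its difference in the $i$-th action. The game is an \emph{exact potential game} if some $\Phi$ satisfies $\partial_iu_i=\partial_i\Phi$ for all $i$. The \emph{Nash gap}
\[
\Gap(x)=\max_i\max_{s_i\in\{0,1\}}\,[u_i(s_i;x_{-i})-u_i(x)]
\]
vanishes exactly at the Nash equilibria.

Throughout, $\norm{\cdot}$ is the maximum norm, $\Lambda(y)=1/(1+e^{-y})$ acts coordinatewise, and $U(y)=\log(1+e^y)$, so that $U'=\Lambda$. The tower function is given by $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

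\subsection{Rounding and its effect on the potential}
Let $\round$ round to the nearest multiple of $\ell$, with any fixed rule for ties. A payoff $u$ is observed as $\round(u+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. Put
\[
\psi(u)=\E[\round(u+\xi)],
\]
so that $|\psi(u)-u|\le\ell/2$. We call the game with payoffs $\psi\circ u_i$ on pure profiles the \emph{effective game}. The next two examples isolate the mechanisms behind our construction.

\begin{example}[Rounding can create a conflict]\label{ex:conflict}
Three players choose signs $\chi_1,\chi_2,\chi_3$, and each receives $\chi_1\chi_2\chi_3/3$. Give player $1$ a bonus of $1/3$ when $\chi_3=1$, and player $2$ the same bonus when $\chi_3=-1$. The bonuses change no incentives, so this is a potential game.

Take $\ell=0.1$ and $\sigma=0$. A player comparing $-1/3$ with $1/3$ sees a difference of $0.6$, whereas a player comparing $0$ with $2/3$ sees $0.7$. If player $3$ mixes evenly, the true incentives of players $1$ and $2$ cancel. Their perceived advantages of $+1$ over $-1$, however, are $0.05\chi_2$ and $-0.05\chi_1$, which are the incentives of Matching Pennies.
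\end{example}

This conflict is visible only while player $3$ is balanced to within $O(\ell)$, which seems unlikely when $\ell$ is tiny. Learning can nevertheless produce very accurate cancellations on its own.

\begin{example}[Waiting creates precision]\label{ex:wait}
Two players with common payoff $s_1s_2$ follow continuous-time exponential weights, so their log-odds satisfy $\dot y_1=\Lambda(y_2)$ and $\dot y_2=\Lambda(y_1)$. If both start at $-T+O(1)$, they need a time of order $e^T$ to return to a bounded range. Moreover, $U(y_1)-U(y_2)$ is conserved. Hence, when they do return, $y_1$ and $y_2$ agree to within $O(e^{-T})$.
\end{example}

\section{The learning model}

We use the ``follow the quantized leader'' scheme of \cite{LMB22} with the entropic regularizer. With two actions, it is enough to track the difference $Y_{i,n}\in\R$ between the scores of actions $1$ and $0$, which we simply call the \emph{score} of player $i$.

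\para{The players' choices}
At stage $n$, player $i$ holds the strategy $X_{i,n}=\Lambda(Y_{i,n})$. Actions $\hat s_{i,n}$ are drawn independently across players, and $\hat s_{i,n}=1$ with probability $\hat X_{i,n}=(1-\varepsilon_n)X_{i,n}+\varepsilon_n/2$.

\para{The feedback process}
Player $i$ observes $\hat u_{i,n}=\round(u_i(\hat s_n)+\xi_{i,n})$, where the $\xi_{i,n}$ are fresh independent copies of $\xi$. The scores are updated with the importance-weighted estimator:
\begin{equation}\label{eq:FTQL}\tag{FTQL}
Y_{i,n+1}=Y_{i,n}+\gamma_nV_{i,n},\qquad
V_{i,n}=\Bigl(\frac{\hat s_{i,n}}{\hat X_{i,n}}-\frac{1-\hat s_{i,n}}{1-\hat X_{i,n}}\Bigr)\hat u_{i,n}.
\end{equation}
Given the past, $V_n$ has mean $g(\hat X_n)$, where $g_i=\partial_i(\psi\circ u_i)$. We call $g$ the \emph{drift}.

\para{The schedules}
We take $\gamma_n=\gamma n^{-p}$ and $\varepsilon_n=n^{-q}$, with $\gamma\in(0,1]$ and exponents in the range used in \cite{LMB22}:
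\begin{equation}\label{eq:pq}
p\le1,\qquad p+q>1,\qquad p-q>1/2.
\end{equation}
We write $\tau_n=\gamma_1+\dots+\gamma_n$ and $\tau_0=0$. Note that $\tau_n\to\infty$.

\section{Analysis and results}

We will establish non-convergence in the following strong sense.

\begin{definition}
Learning \emph{fails} if $\liminf_{n\to\infty}\Gap(X_n)\ge9/10$, where the gap is computed with the true payoffs.
\end{definition}

The construction has two parts:
\begin{enumerate}
\item A \emph{core game} $\Gamma_0$, in which learning fails if all scores start near $-T$ and $T$ is large enough in terms of $\ell$. It uses Example~\ref{ex:wait} to create the cancellation needed in Example~\ref{ex:conflict}. The rounding errors then maintain that cancellation forever.
\item A \emph{delay line}, which iterates Example~\ref{ex:wait} to take the core from the uniform profile to a depth $T\ge\tow(K)$.
\end{enumerate}
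We analyze both parts for a differential equation with an integrable perturbation, and then transfer the conclusions to \eqref{eq:FTQL}.

\subsection{The core game}
The game $\Gamma_0$ has $15$ players: three pairs of \emph{twins} $a_j,a_j'$ $(j=1,2,3)$, three \emph{brakes} $b_1,b_2,b_3$, two \emph{rotors} $r_1,r_2$, and four \emph{outsiders} $o_k^\pm$ $(k=1,2)$. Let $\B$ be the set of the nine twins and brakes, and put
\[
\Delta_j=s_{a_j}-s_{a_j'},\qquad \Pi=\Delta_1\Delta_2\Delta_3,\qquad
\chi_k=2s_{r_k}-1,\qquad h=\chi_1\chi_2\Pi.
\]
The potential is
\[
\Phi_0=\one\Bigl\{\sum_{i\in\B}s_i\ge2\Bigr\}+s_{b_1}s_{b_2}s_{b_3}
+\sum_{k,\pm}s_{o_k^\pm}(\pm2s_{b_1}\chi_k-1)+\frac h3 .
\]
The payoffs are $u_i=\Phi_0+f_i/3$, where
\[
f_i=\begin{cases}
[h(0;s_{-i})+h(1;s_{-i})]\,\one\{\Delta_3=1\}&\text{if }i\in\{a_1,a_1'\},\\
[h(0;s_{-i})+h(1;s_{-i})]\,\one\{\Delta_3=-1\}&\text{if }i\in\{a_2,a_2'\},\\
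\one\{\Pi=1\}&\text{if }i=r_1,\\
\one\{\Pi=-1\}&\text{if }i=r_2,\\
0&\text{otherwise.}
\end{cases}
\]
Since $f_i$ does not depend on $s_i$, this is an exact potential game.

To describe its drift, write $m_k=2x_{r_k}-1$, $D_j=x_{a_j}-x_{a_j'}$ and $P=D_1D_2D_3$. Under the mixed profile $x$, let $\nu_\pm$ be the probability that $\Delta_3=\pm1$, and let $w$ be the probability that $\Pi\ne0$. Let $\pi_i$ be the probability that exactly one player of $\B\setminus\{i\}$ is active. Finally, let $\Omega=\sum_{k,\pm}x_{o_k^\pm}$.

\begin{lemma}\label{lem:drift}
Let $\ell=1/M$, where $M\ge4$ is an integer not divisible by $3$. Put $\theta=\psi(1/3)$, $\lambda=1-3\theta$ and $\bar\theta=2\theta+\lambda/2$. Then
\begin{equation}\label{eq:lambda}
\tfrac13\ell\,e^{-20\sigma^2/\ell^2}\le|\lambda|\le\tfrac32\ell\le\tfrac38,
\end{equation}
so $1/5<\theta<1/2$. The drift $g^0$ of $\Gamma_0$ is given by
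\begin{align*}
g^0_{a_j}&=\pi_{a_j}+F_j,& g^0_{a_j'}&=\pi_{a_j'}-F_j,\\
g^0_{r_1}&=m_2(\bar\theta P+\lambda w/2)+O(\Omega),& g^0_{r_2}&=m_1(\bar\theta P-\lambda w/2)+O(\Omega),\\
g^0_{b_k}&=\pi_{b_k}+\textstyle\prod_{l\ne k}x_{b_l}+O(\Omega),& g^0_{o_k^\pm}&=\pm2x_{b_1}m_k-1,
\end{align*}
where each $O(\Omega)$ term is at most $4\Omega$ in absolute value, and
\begin{gather*}
F_1=m_1m_2D_2(\theta D_3+\lambda\nu_+),\qquad
F_2=m_1m_2D_1(\theta D_3-\lambda\nu_-),\\
F_3=\theta m_1m_2D_1D_2 .
\end{gather*}
\end{lemma}

\begin{proof}
Ties in the rounding occur with probability zero for payoffs in $\frac13\Z$, so we ignore them. The sawtooth $u-\round(u)$ is odd and $\ell$-periodic, and so is its Gaussian smoothing $\varphi(u)=u-\psi(u)$. Since $1/3\equiv\pm\ell/3$ modulo $\ell$, we have $\lambda=\pm3\varphi(\ell/3)$. This gives the upper bound in \eqref{eq:lambda}.

On odd $\ell$-periodic functions, Gaussian smoothing is the heat flow on $(0,\ell/2)$ with zero boundary values, so it preserves order on that interval. There, the sawtooth equals $u$, which is at least $\frac{\ell}{2\pi}\sin(2\pi u/\ell)$. Hence $\varphi(\ell/3)\ge\frac{\ell}{2\pi}\sin(2\pi/3)e^{-2\pi^2\sigma^2/\ell^2}$, which gives the lower bound.

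By oddness and periodicity, $\psi$ commutes with integer shifts, and
\[
\psi(0)=0,\qquad\psi(\pm\tfrac13)=\pm\theta,\qquad\psi(\pm\tfrac23)=\pm(1-\theta)=\pm(2\theta+\lambda).
\]
Thus the integer terms of $\Phi_0$ are unaffected by $\psi$, and it remains to compute $\partial_i\psi((h+f_i)/3)$. Without a bonus, this is $\theta\,\partial_ih$. For a twin whose indicator in $f_i$ equals one, the two values of $h$ are $0$ and some $h^*\in\{0,\pm1\}$. Those of $h+f_i$ are then $h^*$ and $2h^*$, so the difference is $(\theta+\lambda)\partial_ih$. For a rotor with $f_i=1$, the two values of $h+f_i$ are $0$ and $2$, so the difference is $(\theta+\lambda/2)\partial_ih$. The formulas follow by taking expectations, since $\Pi=\pm1$ has probability $(w\pm P)/2$.
\end{proof}

The next lemma is the heart of the argument.

\begin{lemma}\label{lem:trap}
For all $\beta>0$ and $C_0\ge1$, there is $C_1$ with the following property. Let $\ell$ and $\lambda$ be as in Lemma~\ref{lem:drift}, and let $T\ge C_1\log(1/|\lambda|)$. Suppose that $y$ is absolutely continuous and $\dot y=g^0(x)+e(t)$, where $x=\Lambda(y)$ and
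\[
|y_i(0)+T|\le C_0\ \text{ for all }i,\qquad
\int_t^\infty\norm{e}\le C_0(1+t)^{-\beta}\ \text{ for all }t\ge0 .
\]
Then $x_{b_1}\to1$, $\Omega\to0$, and $\max\{|m_1|,|m_2|\}\ge0.95$ for all large $t$.
\end{lemma}

\begin{proof}
The positive constants $c,C$ depend only on $\beta$ and $C_0$, and may change from line to line. We choose $C_1$ last. Thus $T$ is as large as needed, and each of the finitely many quantities $e^{-cT}$ below is smaller than any fixed power of $|\lambda|$. Differential inequalities are meant almost everywhere.

Put $\mu_j=(y_{a_j}+y_{a_j'})/2$ and $d_j=(y_{a_j}-y_{a_j'})/2$. Let $\kappa_j$ be the probability that none of the other seven players of $\B$ is active, minus the probability that exactly one is. Then $\pi_{a_j}-\pi_{a_j'}=-\kappa_jD_j$, so
\begin{equation}\label{eq:mud}
\dot\mu_j=\tfrac12(\pi_{a_j}+\pi_{a_j'})+O(\norm e),\qquad
\dot d_j=-\tfrac12\kappa_jD_j+F_j+O(\norm e).
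\end{equation}

\para{The twins synchronize}
Let $z=\max_{i\in\B}x_i$. Let $t_1$ be the first time that $z$ reaches a small constant $z_0\le1/4$, chosen below. In this part we work on $[0,t_1]$. Each outsider $o$ has drift at most $-1/2$, so
\begin{equation}\label{eq:out}
y_o(t)\le-T+2C_0-t/2 .
\end{equation}
In particular, $\int_0^{t_1}\Omega\le1$. Since $|D_j|\le z$ and $\nu_\pm\le z$, every $i\in\B$ satisfies
\begin{equation}\label{eq:LV}
\dot y_i=\sum_{l\in\B}x_l-x_i+O(z^2)+\tilde e_i,\qquad\int_0^{t_1}\norm{\tilde e}\le C,
\end{equation}
with an absolute constant in the $O(z^2)$ term.

Whenever the spread $\max_\B y_i-\min_\B y_i$ is at least $1$, we have $\min_\B x_i\le z/2$. Its derivative is then at most $-z/2+O(z^2)+2\norm{\tilde e}\le2\norm{\tilde e}$, provided $z_0$ is small. So the spread stays below a constant that does not depend on $z_0$. Consequently, if $\bar y$ is the mean score in $\B$, all $x_i$ with $i\in\B$ are within constant factors of $e^{\bar y}$. Averaging \eqref{eq:LV} gives
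\begin{equation}\label{eq:mean}
z/2-\norm{\tilde e}\le\dot{\bar y}\le9z+\norm{\tilde e}.
\end{equation}
The first inequality bounds $\bar y$, and hence $z$, from below, and so forces $t_1<\infty$. It also gives $\frac{d}{dt}e^{\bar y}\ge cz^2-C\norm{\tilde e}$, whence $\int_0^{t_1}z^2\le C$. The rotors have drift $O(z^3+\Omega)$, so their scores at time $t_1$ are still $-T+O(1)$.

Let $t_*<t_1$ be the first time that $\bar y=-T/2$. The mean score rises by $T/2-O(1)$ on each of $[0,t_*]$ and $[t_*,t_1]$, and $z\le Ce^{-T/2}$ on the first of these intervals. The second inequality in \eqref{eq:mean} therefore yields
\[
t_*\ge e^{T/2},\qquad\int_{t_*}^{t_1}z\ge T/20 .
\]
Now $\kappa_j=1-O(z)$, and $D_j$ has the sign of $d_j$. The bound on the spread gives $cz|d_j|\le|D_j|\le2z|d_j|$, with $c$ independent of $z_0$. Also $|F_j|\le2z^2\norm d$. We can thus fix $z_0$ so that \eqref{eq:mud} implies $\frac d{dt}\norm d\le-cz\norm d+C\norm e$. Integrating from $t_*$, we obtain
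\[
\norm{d(t_1)}\le Ce^{-cT/20}+Ce^{-\beta T/2}.
\]

We now move the origin of time to $t_1$. At the new time $0$, the scores in $\B$ are $O(1)$, the rotors' scores are $-T+O(1)$, and
\begin{equation}\label{eq:restart}
\norm{d(0)}\le e^{-cT},\qquad\int_0^\infty\norm e\le e^{-cT},\qquad y_o(0)\le-\tfrac12e^{T/2}
\end{equation}
for every outsider $o$. The last bound comes from \eqref{eq:out}.

\para{The brakes stop the twins}
Let $t^\circ\in(0,\infty]$ be the first time that some outsider has $y_o(t)\ge-T-t/4$. From now on we work on $[0,t^\circ)$, where $\int\Omega\le16e^{-T}$.

Each brake has drift at least $-4\Omega$, so its score stays above $-C$. The product term in its drift is then at least $c$, and so $y_{b_k}(t)\ge ct-C$. For a twin $i$, it follows that
\begin{equation}\label{eq:brake}
\pi_i\le\sum_k(1-x_{b_k})\le Ce^{-ct}.
\end{equation}
By \eqref{eq:mud}, $|\mu_j|\le C$ throughout.

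Since $|D_j|\le|d_j|/2$, we always have $\norm{\dot d}\le C\norm d+C\norm e$. By Gr\"onwall's inequality and \eqref{eq:restart}, there is a time $t_2$, equal to a small constant times $T$, such that $\norm d\le e^{-cT}$ on $[0,t_2]$. We have $t_2<t^\circ$ because an outsider's drift is at most $1$. By \eqref{eq:brake}, after time $t_2$ the twins and rotors solve
\begin{equation}\label{eq:top}
\begin{aligned}
\dot\mu_j&=0,&\dot y_{r_1}&=m_2(\bar\theta P+\lambda w/2),\\
\dot d_j&=F_j,&\dot y_{r_2}&=m_1(\bar\theta P-\lambda w/2),
\end{aligned}
\end{equation}
up to errors whose absolute values have total integral at most $e^{-cT}$.

\para{Rounding keeps the twins together}
Regard $\nu_\pm$ as functions of $(\mu_3,d_3)$, and define
\begin{gather*}
G_j=U(\mu_j+d_j)+U(\mu_j-d_j)-2U(\mu_j),\qquad
Q_\pm=\int_0^{d_3}\nu_\pm(\mu_3,v)\,dv,\\
E=\sum_{k=1}^22\log\cosh(y_{r_k}/2).
\end{gather*}
Then $\partial G_j/\partial d_j=D_j$ and $\partial E/\partial y_{r_k}=m_k$. The formulas for the $F_j$ give
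\[
D_1F_1=\Bigl(D_3+\frac\lambda\theta\nu_+\Bigr)F_3,\qquad
D_2F_2=\Bigl(D_3-\frac\lambda\theta\nu_-\Bigr)F_3,\qquad
D_3F_3=\theta m_1m_2P .
\]
Hence \eqref{eq:top} conserves the three quantities
\[
I_1=G_1-G_3-\frac\lambda\theta Q_+,\qquad
I_2=G_2-G_3+\frac\lambda\theta Q_-,\qquad
I_3=E-\frac{2\bar\theta}\theta G_3 .
\]
The first two are analogues of the integrals of Euler's rigid body equations, and $E$ is the usual energy of Matching Pennies \cite{MPP18}.

Consider the times $t\ge t_2$ before $\norm d$ reaches $1$. The $I_j$ have bounded gradients there, so they vary by at most $e^{-cT}$. In particular, $|I_1|,|I_2|\le\zeta$ for some $\zeta=e^{-cT}$, which we may take larger than $\norm{d(t_2)}$. Because the $\mu_j$ are bounded, we have $cd_j^2\le G_j\le d_j^2$. For the same reason, $Q_\pm$ has the sign of $d_3$, and $c|d_3|\le|Q_\pm|\le|d_3|$.

If $\lambda d_3\le0$, combine $|I_1|\le\zeta$ with $G_1\ge0$. If $\lambda d_3\ge0$, combine $|I_2|\le\zeta$ with $G_2\ge0$. In both cases,
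\[
c|\lambda|\,|d_3|\le\zeta+d_3^2 .
\]
This inequality is false at $|d_3|=\sqrt\zeta$, since $2\sqrt\zeta<c|\lambda|$. By continuity, $|d_3|$ stays below $\sqrt\zeta$. The bounds on $I_1$ and $I_2$ then give $G_1,G_2\le C\sqrt\zeta$. So $\norm d$ never reaches $1$, and in fact $\norm d\le e^{-cT}$ on all of $[0,t^\circ)$.

On $[0,t_2]$ we have $|\dot E|\le C(|P|+\Omega+\norm e)$, and after $t_2$ the variation of $E$ is controlled by $I_3$. Thus $E=E(0)+O(1)$. Since $2\log\cosh(v/2)=|v|+O(1)$, this means that
\begin{equation}\label{eq:rotor}
|y_{r_1}|+|y_{r_2}|=2T+O(1)\qquad\text{on }[0,t^\circ).
\end{equation}

\para{The outsiders never return}
After $t_2$, the $\mu_j$ and $d_j$ vary by at most $e^{-cT}$. Hence $w=w_0+O(e^{-cT})$, where $w_0=w(t_2)\ge c$. Integrating the rotors' equations in \eqref{eq:top} and using \eqref{eq:rotor}, we get
\[
\Bigl|\int_{t_2}^tm_k\Bigr|\le\frac C{|\lambda|}\bigl(T+e^{-cT}t\bigr)\le\frac{CT}{|\lambda|}+\frac t4,\qquad k=1,2 .
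\]
An outsider's drift is $\pm2x_{b_1}m_k-1$, and $\int(1-x_{b_1})\le C$ by \eqref{eq:brake}. Together with \eqref{eq:restart} and $t_2\le CT$, this gives
\[
y_o(t)\le-\tfrac12e^{T/2}+\frac{CT}{|\lambda|}-\frac t2\le-T-1-\frac t4\qquad\text{on }[0,t^\circ).
\]
Therefore $t^\circ=\infty$ and $\Omega\to0$. The other two assertions follow from \eqref{eq:brake} and \eqref{eq:rotor}.
\end{proof}

\subsection{The delay line}
For $K\ge1$, the game $\Gamma_K$ consists of the $15$ core players and of further players arranged in \emph{blocks} $0,\dots,K$. Block $0$ has twelve players and every other block has two, so $N=2K+27$. Let $J_k$ and $S_k$ be the product and the sum of the actions in block $k$, and let $S_{\rm core}$ be the sum of the core players' actions. With $L=10^4$, the potential is
\[
\Phi_K=S_0+\sum_{k=1}^KJ_k-\sum_{k=1}^KL(1-J_{k-1})S_k+J_K\Phi_0-3(1-J_K)S_{\rm core}.
\]
The payoff $u_i$ is the sum of those of these $2K+3$ terms that involve $s_i$, plus $J_Kf_i/3$ if $i$ is a core player. This is an exact potential game. Its payoffs lie in $\frac13\Z\cap[-5L,5L]$, and each of them depends on at most $30$ actions.

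Let $\ell$ be as in Lemma~\ref{lem:drift}. Writing $i'$ for the partner of $i$ in a two-player block, and evaluating $J_k$ and $S_k$ at $x$, the drift is
\begin{equation}\label{eq:chain}
g_i=\begin{cases}
1+LS_1\,\partial_iJ_0&\text{in block }0,\\
A_kx_{i'}-L(1-J_{k-1})&\text{in block }k\ge1,\\
J_Kg_i^0-3(1-J_K)&\text{in the core.}
\end{cases}
\end{equation}
Here $A_k=1+LS_{k+1}$ for $k<K$, and $A_K=1+\psi\circ\Phi_0+3S_{\rm core}$. We have $1\le A_K\le51$, because $\psi\circ\Phi_0\le5$ and every negative term of $\psi\circ\Phi_0$ is offset by $3S_{\rm core}$. In all cases, $1\le A_k\le3L$.

\begin{lemma}\label{lem:delay}
Suppose that $\dot y=g(\Lambda(y))+e(t)$ with $g$ as in \eqref{eq:chain}, $\norm{y(0)}\le1/20$ and $\int_0^\infty\norm e\le1/20$. Then there is a finite time $t_K\ge\tow(K)$ such that, for an absolute constant $C$,
\[
\int_0^{t_K}J_K\le C\qquad\text{and}\qquad1-J_K\le20e^{-(t-t_K)/3}\ \text{ for all }t\ge t_K .
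\]
\end{lemma}

\begin{proof}
Let $t_k$ be the first time that some player in blocks $k,\dots,K$ has score $1/5$. Thus $t_0\le\dots\le t_K\le\infty$.

Let $k\ge1$. Up to time $t_{k-1}$, all players in blocks $k-1,\dots,K$ have $x_i\le0.55$. So every player in blocks $k,\dots,K$ has drift at most $0.55(1+1.1L)-L(1-0.55^2)\le-L/12$, and satisfies
\begin{equation}\label{eq:bury}
y_i(t)\le\frac1{10}-\frac{Lt}{12}\qquad\text{for }t\le t_{k-1}.
\end{equation}
In particular, each finite $t_k$ is attained by a player of block $k$. Also, partners satisfy $\dot y_i-\dot y_{i'}=-A_k(x_i-x_{i'})+e_i-e_{i'}$. The first term pulls their scores together, so these never differ by more than $1/5$.

We prove by induction that $t_k$ is finite and
\begin{equation}\label{eq:fire}
1-J_k\le20e^{-(t-t_k)/3}\qquad\text{for }t\ge t_k .
\end{equation}
In block $0$ we have $y_i(t)\ge t-1/10$, which gives the case $k=0$. By \eqref{eq:bury}, the term $LS_1\partial_iJ_0$ has integral at most $24e^{0.1}(0.55)^{11}<1/20$ over $[0,t_0]$. Therefore $t_0\ge1/20$.

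Assume the assertion for $k-1$. Then $1-J_{k-1}$ is integrable, so the scores in block $k$ are bounded below. Hence $A_kx_{i'}$ is bounded away from zero, and $t_k<\infty$.

To bound $t_k$ from below, let $v(t)$ be the larger score in block $k$ minus $\int_{t_{k-1}}^t\norm e$. Since $\Lambda(y)\le e^y$, we have $\dot v\le4Le^v$, so $e^{-v}$ decreases at rate at most $4L$. By \eqref{eq:bury}, it is at least $e^{Lt_{k-1}/12-1/10}$ at time $t_{k-1}$, and it is at most $e^{-3/20}$ at time $t_k$. As $t_{k-1}\ge1/20$ and $L=10^4$, we conclude that
\begin{equation}\label{eq:tower}
t_k-t_{k-1}\ge\frac{e^{Lt_{k-1}/12}}{100L}\ge100\cdot2^{t_{k-1}}.
\end{equation}
It follows that $\int_{t_k}^\infty L(1-J_{k-1})\le60Le^{-100/3}<1/20$. Both scores in block $k$ are nonnegative at time $t_k$, so they remain at least $-1/10$ afterwards. Then $A_kx_{i'}\ge1/3$, and both scores are at least $(t-t_k)/3-1/10$. This proves \eqref{eq:fire}, and \eqref{eq:tower} gives $t_K\ge\tow(K)$.

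Finally, the integral of $J_K$ over $[0,t_{K-1}]$ is bounded by \eqref{eq:bury}. On $[t_{K-1},t_K]$, a player $i$ of block $K$ satisfies $0\le U(y_i)\le1$ and
\[
\frac d{dt}U(y_i)\ge J_K-L(1-J_{K-1})-\norm e .
\]
By \eqref{eq:fire}, the integral of $J_K$ over that interval is at most $60L+2$.
\end{proof}

\subsection{The main theorem}
We can now return to the discrete stochastic process.

\begin{theorem}\label{thm:main}
Fix $p,q$ satisfying \eqref{eq:pq}, a noise level $\sigma\ge0$, and $\delta\in(0,1)$. Run \eqref{eq:FTQL} with $\gamma\in(0,1]$ and $\ell=1/M$, where $M\ge4$ is an integer.
\begin{enumerate}[\upshape(a)]
\item There is $C=C(p,q,\sigma,\delta)$ such that, if
\[
3\nmid M,\qquad T\ge C(\log M+\sigma^2M^2),\qquad|Y_{i,1}+T|\le1\ \text{ for all }i,
\]
then learning fails in $\Gamma_0$ with probability at least $1-\delta$.
\item There are $K_0$ and $c>0$, depending only on $p,q,\sigma$, such that, if $K\ge K_0$, $N=2K+27$ and
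\[
3\nmid M,\qquad M\le\tow(K-1),\qquad\gamma\le\frac c{\log(N/\delta)},\qquad\norm{Y_1}\le\frac1{20},
\]
then learning fails in $\Gamma_K$ with probability at least $1-\delta$.
\item If $3\mid M$, or if the quantizer is removed, then $X_n$ converges almost surely to a Nash equilibrium of $\Gamma_K$, for every $K\ge0$ and every $Y_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two claims, which are proved at the end of this section. Both hold for arbitrary two-action games. They also hold if $\round$ is the identity, or if $\xi$ is uniform on $[-\ell/2,\ell/2]$ instead of Gaussian.

\begin{claim}\label{cl:ode}
Suppose that $|u_i|$, $\ell$, $\sigma$ and the number of actions on which each $u_i$ depends are all at most $B$. There are $\beta=\beta(p,q)>0$ and a random absolutely continuous curve $y$ with
\[
y(0)=Y_1,\qquad\dot y=g(\Lambda(y))+e(t),\qquad\norm{Y_n-y(\tau_{n-1})}\to0\ \text{ a.s.},
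\]
such that $\eta=\sup_{k=0,1,\dots}(1+k)^{1+\beta}\int_k^{k+1}\norm e$ satisfies
\begin{equation}\label{eq:tail}
\Prob(\eta>a)\le CN\exp(-c\min\{a,a^2\}/\gamma)\qquad\text{for all }a>0 .
\end{equation}
The constants $c,C>0$ depend only on $p,q,B$.
\end{claim}

\begin{claim}\label{cl:pot}
If the effective game is an exact potential game, then $X_n$ converges almost surely to one of its Nash equilibria.
\end{claim}

For the games $\Gamma_K$, the bound $B$ can be chosen independently of $K$ and $M$. Note also that $\int_t^\infty\norm e\le C_\beta\eta(1+t)^{-\beta}$ for a constant $C_\beta$ depending only on $\beta$.

\para{Failure in the core game}
By \eqref{eq:tail}, there is $a$, depending only on $p,q,\sigma,\delta$, such that $\eta\le a$ with probability at least $1-\delta$. By \eqref{eq:lambda},
\begin{equation}\label{eq:loglambda}
\log(1/|\lambda|)\le\log(3M)+20\sigma^2M^2 .
\end{equation}
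So, if the constant in (a) is large enough, Lemma~\ref{lem:trap} applies on this event. The outsider $o=o_k^\pm$ gains $(1-x_o)(\pm2x_{b_1}m_k-1)$ by switching to action $1$. At each time, choose $k$ and the sign so that $\pm m_k=\max\{|m_1|,|m_2|\}$. The lemma then gives $\liminf_t\Gap(\Lambda(y(t)))\ge2\cdot0.95-1=9/10$. By Claim~\ref{cl:ode}, the same bound holds for $X_n$.

\para{Failure from the uniform profile}
By \eqref{eq:tail} and the bound on $\gamma$, we have $C_\beta\eta\le1/20$ with probability at least $1-\delta$. On this event, Lemma~\ref{lem:delay} applies. Integrating the last line of \eqref{eq:chain} shows that every core score at time $t_K$ equals $-T+O(1)$, where $T=3t_K$ and the error is bounded by an absolute constant.

After $t_K$, the core's drift differs from $g^0$ by $O(1-J_K)=O(e^{-(t-t_K)/3})$. With time measured from $t_K$, the core therefore satisfies the two displayed hypotheses of Lemma~\ref{lem:trap}, for some $C_0$ depending only on $\beta$. Moreover, $T\ge2^{\tow(K-1)}$, while $M\le\tow(K-1)$. By \eqref{eq:loglambda}, we have $T\ge C_1\log(1/|\lambda|)$ once $K\ge K_0$. Since $J_K\to1$, the outsiders' gains are asymptotically the same as in $\Gamma_0$, and we conclude as in (a).

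\para{Convergence without rounding errors}
If $3\mid M$, all payoffs lie in $\ell\Z$, where $\psi$ is the identity by symmetry. In both cases of (c), the effective game is thus $\Gamma_K$ itself, and Claim~\ref{cl:pot} applies.
\end{proof}

Since no power of two is divisible by $3$, part (b) translates directly into a bound on the number of bits. Choosing a different uniform grid in advance does not help.

\begin{corollary}\label{cor:bits}
Fix $p,q,\sigma,\delta$ as in Theorem~\ref{thm:main}. Let $K$ be large, let $\gamma\le c/\log(N/\delta)$ with $c=c(p,q,\sigma)$ small, and start from the uniform profile $Y_1=0$.
\begin{enumerate}[\upshape(a)]
\item If $\ell=2^{-b}$ for an integer $2\le b\le\tow(K-2)$, then learning fails in $\Gamma_K$ with probability at least $1-\delta$.
\item For every $\ell\in[2/\tow(K-1),1/4]$, the same holds after multiplying all payoffs of $\Gamma_K$ by a suitable factor in $[1,3/2]$.
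\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $M=2^b$. For (b), choose $M\in\{\lceil1/\ell\rceil,\lceil1/\ell\rceil+1\}$ not divisible by $3$, and use the factor $\kappa=M\ell$. The resulting process is \eqref{eq:FTQL} in $\Gamma_K$ with grid $1/M$, noise level $\sigma/\kappa$ and prefactor $\kappa\gamma$. The constants in the proof of Theorem~\ref{thm:main}(b) remain valid for smaller noise levels, and the gap is multiplied by $\kappa\ge1$.
\end{proof}

\begin{remark*}[Comparison with the local threshold]
Each $\Gamma_K$ has a strict equilibrium: let every player be active except the $a_j'$ and the $o_k^-$. All its strict equilibria have $d^*\ge1/3$, so the theorem of \cite{LMB22} applies to them as soon as $M\ge10$. Moreover, $0<\theta<1/2$ implies that $\psi$ is strictly increasing on $\frac13\Z$. The effective game thus has exactly the same preferences over pure profiles as $\Gamma_K$, and it is an ordinal potential game.
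\end{remark*}

\begin{remark*}[Robustness]
The games $\Gamma_K$ have payoff ties, but for a given $\ell$ these are not essential. If $\sigma=0$, every payoff is at distance at least $\ell/6$ from a discontinuity of $\round$. Changing the payoffs by less than $\ell/6$ leaves the process unchanged, and it alters the gap by at most $\ell/3\le1/12$. So parts (a) and (b) of Theorem~\ref{thm:main}, with $4/5$ in place of $9/10$, hold on an open set of games, which includes generic potential games.
\end{remark*}

The construction needs both a biased quantizer and payoffs that differ between players. The next corollary shows that neither can be dispensed with. Its first part uses the classical fact that uniform dither removes the bias of a quantizer \cite{Sch64}.

\begin{corollary}\label{cor:positive}
Run \eqref{eq:FTQL} in a two-action game, with schedules as in \eqref{eq:pq}, any $\ell>0$, and any initial scores.
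\begin{enumerate}[\upshape(a)]
\item If the game is an exact potential game and $\xi$ is uniform on $[-\ell/2,\ell/2]$, then $X_n$ converges almost surely to a Nash equilibrium.
\item If all players have the same payoff function and $\xi$ is Gaussian or zero, then $X_n$ converges almost surely to a point with Nash gap at most $\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\psi$ is the identity. In (b), the effective game again has a common payoff, and it differs from the true payoff by at most $\ell/2$. In both cases, apply Claim~\ref{cl:pot}.
\end{proof}

It remains to prove the two claims. The first is a quantitative form of the usual interpolation argument of stochastic approximation \cite{Ben99}.

\begin{proof}[Proof of Claim~\ref{cl:ode}]
Let $Y(t)$ and $Z(t)$ be the piecewise linear curves with
\[
Y(\tau_n)=Y_{n+1},\qquad Z(\tau_n)=\sum_{j\le n}\gamma_j\bigl(V_j-g(\hat X_j)\bigr).
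\]
Let $\bar Z$ agree with $Z$ at integer times and be linear in between. Put $y=Y-Z+\bar Z$, so that $\dot y=g(\hat X_n)+\dot{\bar Z}$ on $(\tau_{n-1},\tau_n)$.

Let $W_k$ be the set of stages $n$ for which $[\tau_{n-1},\tau_n]$ meets $[k,k+1]$. Let $\zeta_k$ be the oscillation of $Z$ over the union of these intervals. For $t\in[\tau_{n-1},\tau_n]\cap[k,k+1]$, we have $\norm{Y_n-y(t)}\le C\gamma_n+2\zeta_k$. Since $g$ is $C$-Lipschitz and $\gamma_n\le\varepsilon_n$, it follows that
\begin{equation}\label{eq:e}
\norm{e(t)}\le C(\varepsilon_n+\zeta_k).
\end{equation}

By \eqref{eq:pq}, we have $p>3/4$ and $1-p<\min\{q,(p-q)/2\}$. Choose $\rho>1-p$ and $\beta>0$ such that $(1+2\beta)\rho\le\min\{q,(p-q)/2\}$. Then $\tau_n\le\gamma n^\rho/\rho$, so $n^\rho\ge\max\{1,\rho k/\gamma\}$ for $n\in W_k$. For $k\ge1$, this gives $\varepsilon_n\le C\gamma(1+k)^{-1-\beta}$. For $k=0$, we use $\sum_n\gamma_n\varepsilon_n\le C\gamma$ instead. Thus the term $\varepsilon_n$ in \eqref{eq:e} contributes at most $C\gamma$ to $\eta$. The same bound on $n$ shows that
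\[
\gamma_n/\varepsilon_n\le\omega_k:=C\gamma(1+k)^{-2-4\beta}\qquad\text{for }n\in W_k .
\]

To control $\zeta_k$, we use Bernstein's inequality for martingales (see \cite{dlP99}). It states the following. Suppose that the $n$-th increment has conditional $j$-th absolute moment at most $\frac12j!\,v_n\omega^{j-2}$ for all $j\ge2$, where $v_n$ and $\omega$ are deterministic. Then the partial sums ever reach $r$ in absolute value with probability at most $2\exp(-r^2/(2\sum_nv_n+2\omega r))$.

Each action is sampled with probability at least $\varepsilon_n/2$. So the $j$-th conditional absolute moment of $\gamma_n(V_{i,n}-g_i(\hat X_n))$ is at most $j!\,(C\gamma_n)^j\varepsilon_n^{1-j}$. On $W_k$ we may therefore take $v_n=C\gamma_n\omega_k$ and $\omega=C\omega_k$. Since $\sum_{n\in W_k}\gamma_n\le3$, a union bound over the players gives
\[
\Prob\bigl(\zeta_k>a(1+k)^{-1-\beta}\bigr)\le2N\exp\bigl(-c\min\{a,a^2\}(1+k)^{2\beta}/\gamma\bigr).
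\]
Summing over $k$ proves \eqref{eq:tail} when $\min\{a,a^2\}/\gamma$ exceeds a large constant. Otherwise, \eqref{eq:tail} is trivial after enlarging $C$. By the Borel--Cantelli lemma, the same estimate gives $\zeta_k\to0$, and hence $\norm{Y_n-y(\tau_{n-1})}\to0$, almost surely.
\end{proof}

For generic potential games, a result like Claim~\ref{cl:pot} is due to \cite{HCM17}. Our games are not generic, so we give a proof. It combines Akin's change of variables \cite{Aki79} with a \L ojasiewicz argument of the kind used by Tadi\'c \cite{Tad15}.

\begin{proof}[Proof of Claim~\ref{cl:pot}]
Write $g=\nabla\Psi$ with $\Psi$ multilinear. Fix a realization in Claim~\ref{cl:ode} with $\eta<\infty$ and $\norm{Y_n-y(\tau_{n-1})}\to0$. Constants may now depend on the game and on this realization.

Put $\vartheta_i=\arcsin\sqrt{\Lambda(y_i)}$ and $H(\vartheta)=\frac14\Psi(\sin^2\vartheta_1,\dots,\sin^2\vartheta_N)$. Then $\dot\vartheta=\nabla H(\vartheta)+O(\norm e)$. Let $H_k=H(\vartheta(k))$, $v_k=\norm{\nabla H(\vartheta(k))}_2$ and $e_k=(1+k)^{-1-\beta}$.

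The Hessian of $H$ is bounded. So along the exact gradient flow from $\vartheta(k)$, the norm of the gradient stays within a constant factor of $v_k$ for one unit of time. By Gr\"onwall's inequality, $\vartheta$ stays within $Ce_k$ of this flow on $[k,k+1]$. Hence
\[
\sup_{t\in[k,k+1]}\norm{\vartheta(t)-\vartheta(k)}\le C(v_k+e_k),\qquad H_{k+1}-H_k\ge cv_k^2-C'e_k^2 .
\]
It follows that $H_k$ has a limit $H_\infty$. Furthermore, $\alpha_k=H_\infty-H_k+C'\sum_{j\ge k}e_j^2$ decreases to zero, with $\alpha_k-\alpha_{k+1}\ge cv_k^2$.

Since $H$ is real analytic, \L ojasiewicz's inequality \cite{Loj65} provides $\mu\in(1,2)$ such that $\norm{\nabla H}_2^2\ge c|H-H_\infty|^\mu$ at all points of $[0,\pi/2]^N$ where $|H-H_\infty|$ is small enough. Thus, for each large $j$, either $\alpha_j\le Cj^{-1-2\beta}$ or $\alpha_j-\alpha_{j+1}\ge c\alpha_j^\mu$.

If the first alternative holds for some $j\in[k,2k]$, then $\alpha_{2k}\le Ck^{-1-2\beta}$. Otherwise, $\alpha_j^{1-\mu}$ increases by at least a constant at each step of this range, so $\alpha_{2k}\le Ck^{-1/(\mu-1)}$. Therefore $\alpha_k=O(k^{-1-2\beta'})$ for some $\beta'>0$. By the Cauchy--Schwarz inequality,
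\[
\sum_{j=k}^{2k-1}v_j\le C\sqrt{k\alpha_k}=O(k^{-\beta'}).
\]
Summing over dyadic $k$ gives $\sum_jv_j<\infty$. So $\Lambda(y(t))$ converges to some $x^*$, and $X_n$ has the same limit. If $g_i(x^*)>0$, then $y_i\to+\infty$ and $x_i^*=1$. If $g_i(x^*)<0$, then likewise $x_i^*=0$. Hence $x^*$ is a Nash equilibrium of the effective game.
\end{proof}

\section{Concluding remarks}

For bandit exponential weights, the precision that protects an equilibrium can be very far from the precision needed to find one. In the games $\Gamma_K$, four binary places preserve the local attraction of every strict equilibrium, while a tower of binary places does not bring the Nash gap below $9/10$ in the long run from the uniform profile. The practical remedy is to remove the bias of the quantizer, which in two-action potential games restores global convergence at any resolution.

Our lower bound uses the entropic regularizer, whose exponential tails drive the delay line. We have not proved a matching upper bound. It would be interesting to determine the precision needed by other regularizers, and by games in which every unilateral deviation changes the deviator's payoff by at least a constant.

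\end{document}
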